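# A Gaussian Rademacher Theorem for the Fenchel Biconjugacy and Its Failure from Dimension Five On

Claude

*Autonomous unpublished manuscript*

On a Euclidean space of dimension $d\ge2$, consider the continuous positively homogeneous functions which strictly majorize some linear form on the unit sphere. On this open cone the biconjugacy is locally Lipschitzian for the uniform norm on the sphere. We show that, for this norm, it is Gâteaux differentiable outside a Haar null set. If $d\le 4$, it is Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure. If $d\ge5$, we construct a centered nondegenerate Gaussian measure for which it is Gâteaux differentiable almost nowhere. An application to the Minkowski difference is given.

*Keywords:* Biconjugate, Gâteaux derivative, Gaussian measure, Haar null set, Minkowski difference, Sard's theorem, support function

*Mathematics Subject Classification:* 46G05, 49J50, 52A20, 28C20

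Throughout, $X$ is a Euclidean space of dimension $d\ge2$, identified with its dual; $U$ is its closed unit ball and $S$ its unit sphere. We write $H_c$ for the separable Banach space of continuous positively homogeneous functions on $X$, normed by $\|h\|=\max_S|h|$. Smoothness of such a function always refers to $X\setminus\{0\}$. For $h\in H_c$ we set
$$W(h):=\{x\in X:\langle x,\cdot\rangle\le h\},\qquad I(h,x):=\{u\in S:\langle x,u\rangle=h(u)\}\quad (x\in W(h)).$$
The elements of the sets $I(h,x)$ are the *contact directions* of $h$. Let $\Omega$ be the open cone of those $h\in H_c$ for which $W(h)$ has interior points. For $h\in\Omega$, the Fenchel biconjugate $h^{**}$ is the support function of $W(h)$.

Motivated by a differentiability result of Silin [17], Penot proved that $h\mapsto h^{**}$ is locally Lipschitzian on $\Omega$ [14, Cor. 1.4]. We ask how far this property can be improved to differentiability. Let $N$ be the set of points at which $h\mapsto h^{**}$, as a map from $\Omega$ to $H_c$, is not Gâteaux differentiable.

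A Gaussian measure is *nondegenerate* if every nonzero continuous linear form has positive variance. A Borel set is *Haar null* if some Borel probability measure vanishes on all its translates; such sets are stable under countable unions [6]. A Lipschitz map from a separable Banach space into a space with the Radon–Nikodým property is Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure ([1], [15], [3, Ch. 6]). This covers the biconjugacy as a map into $L^2(S)$. It says nothing about the norm of $H_c$, which corresponds to the Hausdorff distance, because $H_c$ lacks the Radon–Nikodým property.

We prove that $N$ is always Haar null (Proposition 1.2), and that it is null for all nondegenerate Gaussian measures when $d\le4$ (Theorem 1.5). Our main result is that the latter conclusion fails completely when $d\ge5$: for a suitable centered nondegenerate Gaussian measure, almost every point of $\Omega$ lies in $N$ (Theorem 2.5).

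The threshold comes from Sard's theorem. The closest earlier work known to us is that of Ferry [9] and Fu [10] on critical values of distance functions, and of Pavlica and Zajíček [12], [13] on d.c. functions and segments in convex surfaces. Proposition 1.4 is in their spirit. Our construction starts from Whitney's counterexample [18], in the form with sums of Cantor sets used by Grinberg [11]. We make it stable by means of overlapping digits, an idea familiar from the blenders of Bonatti and Díaz [5]. The new difficulty is that a degeneracy must survive a dense family of perturbations, and must occur at almost every function.

## 1. Differentiability almost everywhere

For $g\in H_c$, let $N(g)$ be the set of $h\in\Omega$ such that the curve $t\mapsto(h+tg)^{**}\in H_c$ is not differentiable at $0$.

**Lemma 1.1.** *Let $h\in\Omega$. Then $h\notin N(g)$ iff, for each $x\in W(h)$, the function $g$ agrees on $I(h,x)$ with a linear form. Moreover, $h\in N$ iff some set $I(h,x)$ is linearly dependent.*

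*Proof.* Subtracting a linear form, we may assume that $h>0$ on $S$. By [14, relation (2)], there is $r>0$ such that, for $f\in H_c$ near $h$ and $v\in U$,
$$f^{**}(v)=\min\Big\{\sum_{i=0}^d f(v_i):\ v_i\in rU,\ \sum_{i=0}^d v_i=v\Big\}.\tag{1}$$
Thus $t\mapsto(h+tg)^{**}(v)$ is concave near $0$. By Danskin's formula [7], its right and left derivatives at $0$ are the minimum and the maximum of $\sum g(v_i)$ over the families which are optimal in (1) for $f=h$.

Take $x\in W(h)$ with $\langle x,v\rangle=h^{**}(v)$. An optimal family satisfies $h(v_i)=\langle x,v_i\rangle$ for all $i$. Hence, if $g$ agrees with a linear form on $I(h,x)$, the two derivatives coincide.

Suppose this holds for every $x$. The quotients $q_t:=t^{-1}((h+tg)^{**}-h^{**})$ are continuous on $S$ and nonincreasing in $t$, and $q_{-t}-q_t$ decreases pointwise to $0$ as $t\downarrow0$. By Dini's theorem the convergence is uniform. Since $q_t\le q_s\le q_{-t}$ for $0<|s|\le t$, we get $h\notin N(g)$.

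Conversely, suppose that there are distinct $u_i\in I(h,x)$ and reals $\lambda_i$ with
$$\sum\lambda_iu_i=0,\qquad\sum\lambda_ig(u_i)\ne0.\tag{2}$$
For $v:=\sum\lambda_i^+u_i=\sum\lambda_i^-u_i$ and either sign, sublinearity gives
$$(h+tg)^{**}(v)\le\langle x,v\rangle+t\sum\lambda_i^\pm g(u_i),$$
with equality at $t=0$. The two slopes differ, so $h\in N(g)$.

If some $I(h,x)$ is dependent, then (2) holds for some $g$. Otherwise the derivative exists for every $g$. Its value at $v$ is $\sum g(v_i)$ for a fixed optimal family, so it is linear and bounded in $g$. □

Each $N(g)$ is a Borel set, being defined by $\lim_k\|q_{-1/k}-q_{1/k}\|>0$. A nonzero form $g\mapsto\sum\lambda_ig(u_i)$ cannot vanish on a dense subspace, so
$$N=\bigcup_nN(g_n)\quad\text{whenever the $g_n$ span a dense subspace of }H_c.\tag{3}$$

We shall use the following observation. Suppose that a Borel set $B$ meets every translate of a finite dimensional subspace $Y$ in a Lebesgue null set. Then $B$ is Haar null. Moreover, $\mu(B)=0$ for every probability measure $\mu$ which is quasi-invariant under translations by $Y$, because Fubini's theorem gives $\mu(B-y)=0$ for some $y\in Y$.

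The next proof rests on the theorem of Ewald, Larman and Rogers [8]: the directions of the segments contained in the boundary of a convex body of $\mathbb R^n$ form a set of σ-finite $(n-2)$-dimensional Hausdorff measure. For related results on exceptional positions of two bodies, see [16].

**Proposition 1.2.** *In every dimension, $N$ is meager and Haar null. It is null for every Borel probability measure on $H_c$ which is quasi-invariant under translations by $C^\infty$ functions.*

*Proof.* Let $(V_0,V_1)$ range over the disjoint pairs of finite unions of closed caps taken from a countable base of $S$. Let $N(V_0,V_1)$ be the set of $h\in\Omega$ for which there are $x\in W(h)$ and $v\in S$ such that, for both $i=0$ and $i=1$, the vector $v$ is a nonnegative combination of at most $d$ elements of $I(h,x)\cap V_i$.

If $y+rU\subset W(h)$, then $\langle x-y,u\rangle\ge r$ on $I(h,x)$. Hence no nontrivial nonnegative combination of elements of $I(h,x)$ vanishes, and the coefficients representing $v$ are locally bounded. The first fact and Lemma 1.1 show that $N$ is the union of the sets $N(V_0,V_1)$. The second shows that these sets are closed in $\Omega$.

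Choose a $C^\infty$ function $\chi$, homogeneous of degree $0$, equal to $i$ on $V_i$. Put $g_a:=\chi\langle a,\cdot\rangle$ for $a\in X$. Fix $h\in H_c$ and set
$$C_i:=\{x:\langle x,u\rangle\le h(u)\ \ \forall u\in V_i\}.$$
Suppose $h+g_a\in N(V_0,V_1)$, with $x,v$ as above. Then $x$ maximizes $\langle v,\cdot\rangle$ on $C_0$, and $x-a$ maximizes it on $C_1$. For a large integer $k$, the set
$$\operatorname{co}\big(((C_0\cap kU)\times\{0\})\cup((C_1\cap kU)\times\{1\})\big)$$
is a convex body of $X\times\mathbb R$. The form $(y,s)\mapsto\langle v,y\rangle+s\langle v,a\rangle$ attains its maximum on this body at both $(x,0)$ and $(x-a,1)$. So $(-a,1)$ is the direction of a boundary segment.

These countably many bodies do not depend on $a$. By [8], the set of such $a$ is Lebesgue null. In particular $N(V_0,V_1)$ has empty interior, and the observation above gives the other assertions. □

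An arbitrary Gaussian measure need not be quasi-invariant under the translations $g_a$, so we now consider arbitrary lines. We need a form of Sard's theorem for $C^{1,1}$ functions of two variables (see [2]), whose short proof we include.

**Lemma 1.3.** *Let $Z\subset\mathbb R^2$ and let $\tau:Z\to\mathbb R$ satisfy $|\tau(z)-\tau(z')|\le j\|z-z'\|^2$ for a constant $j$. Then $\tau(Z)$ is Lebesgue null.*

*Proof.* We may assume that $Z$ is bounded and, extending $\tau$ by continuity, compact. Let $Z_s$ be its $2s$-neighborhood. Take a grid of squares of side $s$ and divide each square into $k^2$ equal subsquares.

If all the subsquares of a square meet $Z$, any two points of $Z$ in that square are joined by a chain in $Z$ of at most $2k$ steps of length at most $\sqrt5s/k$. The oscillation of $\tau$ there is at most $10js^2/k$. Any other square meeting $Z$ has a subsquare in $Z_s\setminus Z$, and the oscillation on that square is at most $2js^2$. Denoting Lebesgue measure by $|\cdot|$, we obtain
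$$|\tau(Z)|\le10jk^{-1}|Z_s|+2jk^2|Z_s\setminus Z|.$$
Let $s\to0$ and then $k\to\infty$. □

**Proposition 1.4.** *If $d\le4$ and $h,g\in H_c$, the set $T:=\{t\in\mathbb R:h+tg\in N(g)\}$ is Lebesgue null.*

*Proof.* Consider the closed convex set $G:=\{(x,t):\langle x,\cdot\rangle\le h+tg\}$, and let $e:=(0,1)\in X\times\mathbb R$. For $t\in T$ choose $x\in W(h+tg)$ and $u_i\in I(h+tg,x)$ satisfying (2). The normal cone $M$ to $G$ at $w:=(x,t)$ contains the vectors $(u_i,-g(u_i))$, so its span contains $e$. No two of the $u_i$ are opposite, because $W(h+tg)$ has interior points. Hence they span at least a plane, and $\dim M\ge3$.

Fix orthonormal coordinates on $X\times\mathbb R$. Three of them are independent on the span of $M$, so they take rational values at some point $n$ of the relative interior of $M$. For some integer $j\ge 1$ we have $n\pm e/j\in M$. Split $T$ into countably many parts according to the three coordinates, their values at $n$, and $j$.

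For $t,t'$ in one part, the inequalities $\langle n\pm e/j,w'-w\rangle\le0$ and $\langle n',w-w'\rangle\le0$ give
$$|t-t'|\le j\langle n-n',w-w'\rangle.$$
Let $\pi$ be the projection onto the other $d-2$ coordinates. As in Minty's parametrization, set $z:=\pi(w+n)$. The three chosen coordinates of $n-n'$ vanish, so
$$|t-t'|\le j\langle\pi(n-n'),\pi(w-w')\rangle\le j\|z-z'\|^2.$$
Thus, on this part, $t$ is a function of $z\in\mathbb R^{d-2}\subset\mathbb R^2$ to which Lemma 1.3 applies. □

**Theorem 1.5.** *If $d\le4$, then $\gamma(N)=0$ for every nondegenerate Gaussian measure $\gamma$ on $H_c$.*

*Proof.* The Cameron–Martin space of $\gamma$ is dense, and $\gamma$ is quasi-invariant under translations by its elements [4, Chs. 2 and 3]. Choose in it nonzero $g_n$ with dense span in $H_c$. Proposition 1.4 and the observation following (3) give $\gamma(N(g_n))=0$. We conclude by (3). □

**Remark.** Fréchet differentiability holds at no $h\in\Omega$. Indeed, let $u$ be a contact direction. Take $v\in S\setminus\{u\}$ with $\|v-u\|+|h(v)-h(u)|\le\varepsilon^2$, and $g$ with $\|g\|=g(v)=-g(u)=\varepsilon$. Both $(h+g)^{**}(u)$ and $(h-g)^{**}(u)$ are then at most $h^{**}(u)-\varepsilon+O(\varepsilon^2)$.

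## 2. Differentiability almost nowhere

In this section $d\ge5$ and $m:=d-2$. We first build a stable configuration of three dependent contact directions. We then insert such configurations into all members of a compact family of functions at once, and iterate.

**Lemma 2.1.** *There exist a $C^2$ function $\psi$ on $\mathbb R^m$, a compact totally disconnected set $K\subset\mathbb R^m$ and a subset $K_0\subset K$, with $0\in K_0$ and $\psi(0)=0$, such that:*

*(a) $|\psi(\theta)-\psi(\theta_0)|\le\frac12\|\theta-\theta_0\|^2$ for $\theta_0\in K$ and $\theta\in\mathbb R^m$;*

*(b) $\psi$ maps relatively open subsets of $K_0$ onto open subsets of $\mathbb R$.*

*Proof.* Let $C\subset[0,1]$ be the Cantor set of the points $c(\omega)=\frac32\sum_{k\ge1}\omega_k(2/5)^k$, with $\omega_k\in\{0,1\}$. It has $2^{k-1}$ gaps of generation $k$, each of length $\frac12(2/5)^k$. In each of them put a rescaled copy of a fixed $C^\infty$ bump, with integral $\frac567^{-k}$.

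The sum of the bumps of generation $k$ has $C^1$ norm $O((25/28)^k)$. So the sum of all the bumps has a primitive $\varphi$ of class $C^2$, with $\varphi(0)=0$, $\varphi''$ bounded and $\varphi'=0$ on $C$. The increment of $\varphi$ over an interval remaining at generation $k$ is $\frac167^{-k}$. Hence $\varphi(c(\omega))=\sum\omega_k7^{-k}$.

Put
$$K:=C^3\times\{0\},\qquad\psi(\theta):=\varphi(\theta_1)+2\varphi(\theta_2)+4\varphi(\theta_3).$$
The points of $K$ are coded by the sequences of digits $a_k\in\{0,\dots,7\}$, in such a way that $\psi=\sum a_k7^{-k}$. Let $K_0$ consist of the sequences which are neither eventually $0$ nor eventually $7$. Equivalently, all the sums $\sum_{j\ge1}a_{k+j}7^{-j}$ lie in $J:=\,]0,7/6[$.

Since $J=\bigcup_{a=0}^7(a+J)/7$, choosing digits successively shows that $\psi(K_0)=J$. Therefore the elements of $K_0$ with prescribed first $k$ digits are mapped onto a translate of $7^{-k}J$. This proves (b).

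Since $\nabla\psi=0$ on $K$, we get (a) after multiplying $\psi$ by a small positive constant. A translation and the subtraction of a constant give the normalization. □

A *frame* is a linear isomorphism $\Lambda:\mathbb R\times\mathbb R^m\times\mathbb R\to X$. Normalizing $\Lambda(1,\theta,s)$ gives a chart $(\theta,s)$ of an open hemisphere of $S$. For $f\in H_c$ we write $\hat f(\theta,s):=f(\Lambda(1,\theta,s))$. The linear forms $\langle x,\cdot\rangle$ correspond in this way to the affine functions, denoted $\hat x$.

Let $\Delta_\Lambda(\theta)\subset S$ be the image of $\{\theta\}\times\{-1,0,1\}$ under the chart. Its three elements are linearly dependent. The set $\Gamma_\Lambda:=\bigcup_{\theta\in K}\Delta_\Lambda(\theta)$ is compact and has measure zero in $S$.

On the three slabs $|s-i|<1/2$, where $i\in\{-1,0,1\}$, define for $\theta_0\in K$
$$\kappa:=1-i^2,\qquad\beta_{\theta_0}:=\|\theta-\theta_0\|^2+(s-i)^2+\kappa\,(\psi(\theta)-\psi(\theta_0)),\qquad\beta:=\beta_0.$$
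By Lemma 2.1(a), $\beta_{\theta_0}$ is nonnegative and vanishes exactly at the three points $(\theta_0,i)$. For $0<\delta<1/2$, let $Q(\theta_0,\delta)$ be the union of the open balls of radius $\delta$ around these points.

Let $E_\Lambda(\delta)$ be the vector space of those $f\in H_c$ such that, for each $\theta_0\in K$, the function $\hat f$ is a linear combination of $\beta,1,s,\kappa$ on $Q(\theta_0,\delta)$. The coefficients may depend on $\theta_0$. These spaces increase as $\delta$ decreases, and we call their union $E_\Lambda$. Finally, set
$$N_\Lambda:=\{f\in\Omega\cap E_\Lambda:\ I(f,x)=\Delta_\Lambda(\theta_0)\text{ for some }x\in W(f),\ \theta_0\in K_0\}.$$

Gluing $\beta$ to the norm of $X$ with a cutoff function, we obtain a $C^2$ function $b_\Lambda\in E_\Lambda$ which vanishes on $\Delta_\Lambda(0)$ and is positive elsewhere on $S$. Since $\Delta_\Lambda(0)$ lies in an open hemisphere, adding a suitable small linear form makes $b_\Lambda$ positive on $S$. Hence $b_\Lambda\in N_\Lambda$.

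**Lemma 2.2.** *(a) For each $\delta$, the set $N_\Lambda\cap E_\Lambda(\delta)$ is open in $E_\Lambda(\delta)$.*

*(b) If $f\in\Omega$ lies in the closure of $N_\Lambda$, then $\Delta_\Lambda(\theta)\subset I(f,x)$ for some $\theta\in K$ and $x\in W(f)$. In particular $f\in N$.*

*Proof.* For $\theta_0\in K$ we have the identity
$$\lambda\beta+a+bs+c\kappa=\lambda\beta_{\theta_0}+\big[\lambda(2\langle\theta,\theta_0\rangle-\|\theta_0\|^2)+a+bs\big]+(c+\lambda\psi(\theta_0))\kappa.\tag{4}$$
Let $f\in N_\Lambda\cap E_\Lambda(\delta)$, with $x,\theta_0$ as in the definition of $N_\Lambda$. Write $\hat f$ in the form (4) on $Q:=Q(\theta_0,\delta)$. The function $\hat f-\hat x$ has a strict local minimum, equal to $0$, at $(\theta_0,1)$. So $\hat x$ is the affine function in brackets, and $\lambda>0$. Its vanishing at $(\theta_0,0)$ gives $c+\lambda\psi(\theta_0)=0$.

Let $f'\in E_\Lambda(\delta)$ tend to $f$. Its coefficients $\lambda',a',b',c'$ on $Q$ tend to $\lambda,a,b,c$, since $\beta,1,s,\kappa$ are independent on $Q$. By Lemma 2.1(b), for $f'$ close enough to $f$ we can choose $\theta'\in K_0$, tending to $\theta_0$, with $c'+\lambda'\psi(\theta')=0$.

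Now (4), applied with $\theta'$, gives $\hat f'=\lambda'\beta_{\theta'}+\hat x'$ on $Q$, where $x'\to x$. On the complement in $S$ of the image of $Q$, the function $f-\langle x,\cdot\rangle$ has a positive minimum. So $f'-\langle x',\cdot\rangle$ is eventually positive there. Thus $x'\in W(f')$ and $I(f',x')=\Delta_\Lambda(\theta')$, which proves (a).

Assertion (b) follows by taking subsequences, since $K$ is compact and $W(f)\subset\|f\|U$. □

**Lemma 2.3.** *For finitely many frames with pairwise disjoint sets $\Gamma_\Lambda$, the $C^\infty$ functions belonging to all the spaces $E_\Lambda$ are dense in $H_c$.*

*Proof.* Let $f$ be of class $C^\infty$, and consider one frame. Partition $K$ into finitely many compact sets $K^j$ of small diameter, and pick $\theta^j\in K^j$. There is a combination of $1,s,\kappa$ which agrees with $\hat f$ at the three points $(\theta^j,i)$. It is uniformly close to $\hat f$ on a small neighborhood of $K^j\times\{-1,0,1\}$.

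Using cutoff functions with disjoint supports, replace $\hat f$ by this combination near that set, for each $j$. The resulting function is $C^\infty$, lies in $E_\Lambda$ and is close to $f$. The change takes place in an arbitrarily small neighborhood of $\Gamma_\Lambda$, so the frames can be treated independently. □

The next lemma is the main step. It is essential that $V$ does not depend on $\varepsilon$. We give $\mathbb R^n$ the maximum norm $|\cdot|_\infty$.

**Lemma 2.4.** *Let $L:\mathbb R^n\to H_c$ be linear with $C^2$ values. Let $P$ be a compact subset of $\{p:Lp\in\Omega,\ p_1\ne0\}$, and let $\Gamma\subset S$ be compact and of measure zero. Then $\Gamma$ has a neighborhood $V$ in $S$ with the following property. For each $\varepsilon>0$ there are a linear map $L':\mathbb R^n\to H_c$ with $C^2$ values and finitely many frames $\Lambda_k$ such that:*

*(a) $\|L'-L\|\le\varepsilon$, and $L'p=Lp$ on $V$ for all $p$;*

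*(b) the sets $\Gamma_{\Lambda_k}$ are pairwise disjoint and do not meet $V$, and the range of $L'$ lies in each $E_{\Lambda_k}$;*

*(c) $L'(P)\subset\bigcup_kN_{\Lambda_k}$.*

*Proof.* We may assume $P\neq\emptyset$.

*Step 1: choice of $V$.* By compactness, all the sets $W(Lp)$, $p\in P$, contain balls of some radius $r>0$. Each boundary point $x$ of $W(Lp)$ has a contact direction $u$, and then $x=\nabla(Lp)(u)$. These gradients are Lipschitzian on $S$, uniformly for $p\in P$, and the boundary of $W(Lp)$ has area at least that of $rS$. So the measure of the set of contact directions of $Lp$ has a positive lower bound on $P$.

Let $V$ be a closed neighborhood of $\Gamma$ of smaller measure. Then each $Lp$, $p\in P$, has a contact direction outside $V$.

*Step 2: cutting facets.* Given $\varepsilon$, fix $\eta>0$ with $3\eta\le\varepsilon$ and $3\eta|p|_\infty<r$ on $P$. Choose two disjoint finite nets $\Phi^+,\Phi^-$ of $S\setminus V$, and let $\Phi$ be their union. For $u\in\Phi^\pm$ put
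$$\sigma(u):=\pm1,\qquad t_u(p):=(Lp)(u)-\eta\sigma(u)p_1,$$
and consider the polyhedron
$$\Pi(p):=\{x:\langle x,u\rangle\le t_u(p)\ \ \forall u\in\Phi\}.$$
The functions $Lp-\langle x,\cdot\rangle$, for $p\in P$ and $x\in W(Lp)$, are equicontinuous, and $\min_P|p_1|>0$. Hence, if both nets are fine enough, Step 1 shows that $W(Lp)\not\subset\Pi(p)$ for all $p\in P$. On the other hand, the center of a ball of radius $r$ in $W(Lp)$ is interior to $\Pi(p)$.

So the interior of $W(Lp)$ meets the boundary of $\Pi(p)$, and therefore meets the relative interior of a facet. This gives $u\in\Phi$ and $x$ with
$$\langle x,\cdot\rangle<Lp\ \text{ on }S,\qquad\langle x,u\rangle=t_u(p),\qquad\langle x,v\rangle<t_v(p)\quad\forall v\in\Phi\setminus\{u\}.\tag{5}$$
The first two relations force $\sigma(u)p_1>0$. We can thus write $x=t_u(p)u+\sigma(u)p_1y$ with $y\perp u$. If $u$ and $y$ are kept fixed and $x$ is defined by this formula, (5) persists for nearby $p$.

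We can therefore cover $P$ by finitely many compact subsets $P_k$, on each of which one pair $(u_k,y_k)$ works. Merging sets if necessary, we assume that these pairs are distinct. Put $\sigma_k:=\sigma(u_k)$.

*Step 3: separating the directions.* For $\zeta\ge0$ and $p\in\mathbb R^n$ let
$$v_k:=u_k+\zeta y_k,\qquad x_k(p):=\Big(t_{u_k}(p)-\tfrac12\zeta\sigma_kp_1\|y_k\|^2\Big)u_k+\sigma_kp_1y_k.$$
We claim that, for small $\zeta>0$, all $p\in P_k$ and all $l\ne k$,
$$\langle x_k(p),\cdot\rangle<Lp\ \text{ on }S,\qquad\langle x_l(p)-x_k(p),v_l\rangle>0.\tag{6}$$
By (5), the first inequality holds for $\zeta=0$, and so does the second when $u_l\ne u_k$. Both persist by compactness. When $u_l=u_k$, a direct computation gives
$$\langle x_l(p)-x_k(p),v_l\rangle=\tfrac12\zeta\sigma_kp_1\|y_l-y_k\|^2>0.$$
This proves the claim.

For small $\zeta>0$ the unit vectors $w_k:=v_k/\|v_k\|$ are distinct and lie outside $V$. Moreover, the linear form $p\mapsto(Lp)(w_k)-\langle x_k(p),w_k\rangle$ has norm less than $2\eta$, since its norm is $\eta$ for $\zeta=0$. Fix such a $\zeta$.

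*Step 4: inserting the frames.* Take $C^\infty$ functions $\chi_k$ with values in $[0,1]$, homogeneous of degree $0$ and equal to $1$ near $w_k$. Choose their supports in $S$ pairwise disjoint, outside $V$, and so small that on the support of $\chi_l$
$$|Lp-\langle x_l(p),\cdot\rangle|\le2\eta|p|_\infty\quad(p\in\mathbb R^n),\qquad\langle x_l(p)-x_k(p),\cdot\rangle>0\quad(k\ne l,\ p\in P_k).\tag{7}$$

Let $R_k$ be a linear isometry of $\mathbb R^m\times\mathbb R$ onto $u_k^\perp$ such that $R_k(\mathbb R^m\times\{0\})$ is orthogonal to $y_k$. Set $\Lambda_k(t,\theta,s):=tv_k+\rho R_k(\theta,s)$, with $\rho>0$ so small that $\chi_k=1$ near $\Gamma_{\Lambda_k}$. For $\omega>0$ define
$$L'p:=\Big(1-\sum_l\chi_l\Big)Lp+\sum_l\chi_l\big(\langle x_l(p),\cdot\rangle+\omega\sigma_lp_1b_{\Lambda_l}\big).$$
This map is linear and has $C^2$ values. In the frame $\Lambda_k$, the affine function corresponding to $x_k(p)$ does not depend on $\theta$. Hence (b) holds. For small $\omega$, (7) gives $\|L'-L\|\le3\eta$, so (a) holds and $L'(P)\subset\Omega$.

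Finally, for $p\in P_k$, the function $L'p-\langle x_k(p),\cdot\rangle$ is at each point of $S$ a convex combination of
$$Lp-\langle x_k(p),\cdot\rangle,\qquad\langle x_l(p)-x_k(p),\cdot\rangle+\omega\sigma_lp_1b_{\Lambda_l}\quad(l\ne k),\qquad\omega|p_1|b_{\Lambda_k}.$$
For small $\omega$, by (6), (7) and compactness, all these functions except the last are positive wherever their weights are. The combination is therefore nonnegative and vanishes exactly on $\Delta_{\Lambda_k}(0)$. Thus $L'p\in N_{\Lambda_k}$. □

**Theorem 2.5.** *If $d\ge5$, there is a centered nondegenerate Gaussian measure $\gamma$ on $H_c$ such that $\gamma(N)=\gamma(\Omega)>0$.*

*Proof.* Let $(e_n)$ be a dense sequence in $H_c$. Start from $L_0=0$, $\mathcal F_0=\emptyset$ and $\varepsilon_0=1$. We construct linear maps $L_n:\mathbb R^n\to H_c$ with $C^2$ values, compact sets $P_n\subset\mathbb R^n$, and increasing finite families $\mathcal F_n$ of frames with pairwise disjoint sets $\Gamma_\Lambda$. We require that the range of $L_n$ lie in $E_\Lambda$ for each $\Lambda\in\mathcal F_n$, and that
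$$L_n\Big(P_j\times\prod_{i=j+1}^n[-i,i]\Big)\subset N_j:=\bigcup_{\Lambda\in\mathcal F_j}N_\Lambda\qquad(1\le j\le n).\tag{8}$$

Suppose stage $n-1$ is complete. Let $E(\delta)$ be the intersection of the spaces $E_\Lambda(\delta)$ for $\Lambda\in\mathcal F_{n-1}$, or $H_c$ if this family is empty. By Lemma 2.2(a), $N_j\cap E(\delta)$ is open in $E(\delta)$ for $j<n$ and every $\delta$.

By Lemma 2.3 there are a $C^\infty$ function $f_n$ with $\|f_n-e_n\|\le1/n$ and a $\delta$ such that $E(\delta)$ contains $f_n$ and the range of $L_{n-1}$. Put
$$M_np:=L_{n-1}(p_1,\dots,p_{n-1})+\varepsilon_np_nf_n.$$
By openness and compactness, we can choose $\varepsilon_n\in\,]0,\varepsilon_{n-1}]$ with $\varepsilon_n\|f_n\|\le2^{-n}$ such that $M_n$ satisfies (8) for $j<n$.

Let $O_n:=\{p:M_np\in\Omega,\ p_1\ne0\}$. Choose a compact set $P_n\subset O_n$ such that $O_n\setminus P_n$ has standard Gaussian measure at most $2^{-n}$. Apply Lemma 2.4 to $M_n$, $P_n$ and $\Gamma=\bigcup_{\Lambda\in\mathcal F_{n-1}}\Gamma_\Lambda$.

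Once $V$ is given, decrease $\delta$ so that every function of $H_c$ vanishing on $V$ belongs to $E(\delta)$. Whatever $\varepsilon$ is, the map $L'$ then takes its values in $E(\delta)$. For small $\varepsilon$ it therefore still satisfies (8) for $j<n$. Choose such an $\varepsilon\le2^{-n}\varepsilon_n$, put $L_n:=L'$, and add the new frames to $\mathcal F_{n-1}$ to get $\mathcal F_n$. Assertion (c) of the lemma gives (8) for $j=n$. This completes the induction.

Since $\|L_n-M_n\|\le2^{-n}\varepsilon_n$, the image under $L_n$ of the $i$-th basis vector converges to some $g_i\in H_c$, and
$$\|g_i-\varepsilon_if_i\|\le2^{1-i}\varepsilon_i,\qquad\Big\|L_np-\sum_{i\le n}p_ig_i\Big\|\le2^{-n}|p|_\infty.\tag{9}$$
In particular $\|g_i\|\le3\cdot2^{-i}$. Also $\|\varepsilon_i^{-1}g_i-e_i\|\to0$, so the $g_i$ span a dense subspace.

Let $\xi_1,\xi_2,\dots$ be independent standard normal variables. The series $F:=\sum\xi_ig_i$ converges almost surely, and its law $\gamma$ is a centered nondegenerate Gaussian measure. Such a measure has full support, so $\gamma(\Omega)>0$.

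Write $\xi^n:=(\xi_1,\dots,\xi_n)$. Almost surely $\xi_1\ne0$ and, by the Borel–Cantelli lemma, $|\xi_n|\le n$ and $\xi^n\notin O_n\setminus P_n$ for all large $n$. On this event, (9) shows that $L_n\xi^n$ and $M_n\xi^n$ both converge to $F$.

If moreover $F\in\Omega$, then $\xi^n\in O_n$ for large $n$. So there is $j$ with $\xi^j\in P_j$ and $|\xi_i|\le i$ for all $i>j$. By (8), $L_n\xi^n\in N_j$ for all $n\ge j$. Since $\mathcal F_j$ is finite, Lemma 2.2(b) gives $F\in N$. □

## 3. Applications

For nonempty compact convex sets $A,D$ with support functions $h_A,h_D$, the Minkowski difference
$$A\overset{*}{-}D:=\{x:x+D\subset A\}$$
equals $W(h_A-h_D)$. When it has interior points, its support function is $(h_A-h_D)^{**}$, and it is a locally Lipschitzian function of $(A,D)$ for the Hausdorff distance [14, Lemma 2.5, Prop. 2.6].

Call a *cube* a family $(D_p)$ of nonempty compact convex sets, indexed by $p\in[-1,1]^{\mathbb N}$, such that
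$$h_{D_p}=h_{D_0}+\sum_{n\ge1}p_ng_n,\qquad g_n\in H_c,\quad\sum\|g_n\|<\infty.$$
We give the index set the product of the uniform probability measures.

**Proposition 3.1.** *Consider a convex body $A$ and a cube $(D_p)$ such that every $A\overset{*}{-}D_p$ has interior points. Let $\Psi(p)\in H_c$ be the support function of $A\overset{*}{-}D_p$.*

*(a) If $d\le4$, all the partial derivatives of $\Psi$ exist in norm at almost every $p$.*

*(b) If $d\ge5$, one can choose $A$ and $(D_p)$ so that $\partial\Psi/\partial p_1$ exists in norm at no $p$ with $|p_1|<1$. One can require in addition that $D_0$ be a ball, that $h_A$ be $C^2$, that every $h_{D_p}$ be $C^\infty$, and that the $g_n$ span a dense subspace of $H_c$.*

*Proof.* Assertion (a) follows from Proposition 1.4 and Fubini's theorem.

For (b), fix a frame $\Lambda$. By Lemma 2.3 there are $C^\infty$ functions $g_n\in E_\Lambda$ with dense span. We may take $\hat g_1=\kappa$ near $K\times\{-1,0,1\}$. Using Lemma 2.2(a) and compactness, multiply the $g_n$ successively by small positive constants so that, for every $n$,
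$$b_\Lambda-\sum_{i\le n}p_ig_i\in N_\Lambda\qquad\text{whenever }|p_1|,\dots,|p_n|\le1.$$
We also arrange that the $C^{n+2}$ norm of $g_n$ on $S$ is at most $2^{-n}$, and that $\sum\|g_n\|$ is less than the inradius of $W(b_\Lambda)$.

For large $R$, the function $b_\Lambda+R\|\cdot\|$ and all the functions $R\|\cdot\|+\sum p_ng_n$ are sublinear. We take them as $h_A$ and $h_{D_p}$. Then $f:=h_A-h_{D_p}$ belongs to $\Omega$ and to the closure of $N_\Lambda$.

By Lemma 2.2(b), some $I(f,x)$ contains a set $\Delta_\Lambda(\theta)$ with $\theta\in K$. On this set $g_1$ agrees with no linear form, because $\hat g_1(\theta,\pm1)=0\ne\hat g_1(\theta,0)$. Lemma 1.1 gives $f\in N(g_1)$. □

**Remark.** By Proposition 1.2, the measure of Theorem 2.5 cannot be quasi-invariant under all smooth translations. We do not know whether it can be chosen invariant under rotations.
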